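# A Monotone Interpretation Deciding All Knowledge-based Programs with Epistemic Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constructive interpretation of Knapp, Mühlberger, and Reus bounds the solutions of a knowledge-based program by the least fixed point of a monotone must/can operator. The bounds may fail to meet even if the program provides epistemic witnesses, the classical criterion for unique solvability. For programs with epistemic, non-temporal guards we give a monotone refinement whose least fixed point is always sound and at least as precise, and is decided whenever the program provides witnesses. Unless P = NP, no sound polynomial-time interpretation achieves this. A second refinement runs in polynomial time for fixed guards and explicitly given states. It decides every program that provides witnesses however its knowledge tests are resolved, as long as the guards avoid the nestings $\mathsf{KMM}$ and $\mathsf{MKK}$. This restriction on nestings is optimal unless P = NP. Under the strong exponential time hypothesis, so is the exponent of the running time, up to an additive constant.

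## 1 Introduction

In a knowledge-based program [5], agents choose their actions by testing what they know. What they know depends on the reachable states, and these depend on the outcome of the tests. A solution is a behaviour that reproduces itself through this cycle, and a program may have none, one, or many. Knapp, Mühlberger, and Reus [11] approach the solutions from two sides, by the transitions that *must* and those that *can* be taken. Their constructive interpretation is monotone, and its least fixed point encloses all solutions. If the fixed point is *decided*, that is, if the two bounds agree, it is the unique solution.

Consider for example a coin that initially shows heads and is tossed only if agent $b$ knows that agent $a$ deems heads possible. Agent $a$ observes just the program counter, which starts at $0$, and $b$ observes nothing:

$$
\begin{array}{rl}
\textbf{do} & \mathrm{pc}=0\land \mathsf K_b\mathsf M_a\,\mathrm{heads}\ \rightarrow\ \mathrm{pc}\gets 1\\
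[\!] & \mathrm{pc}=1\ \rightarrow\ \mathrm{pc}\gets 2;\ (\mathrm{heads}\gets\mathrm{true}\ \textbf{or}\ \mathrm{heads}\gets\mathrm{false})\quad\textbf{od}
\end{array}
$$

The knowledge test succeeds whether or not the coin is tossed, since tails is reachable only together with heads. So the program has a unique solution. The constructive interpretation does not find it. The tails state can be reached, so $b$ has to take it into account. Establishing $\mathsf M_a\,\mathrm{heads}$ there requires a heads state with $\mathrm{pc}=2$ that must be reached, and this in turn requires the guard. Nor does it help to evaluate the guard in every structure between the two bounds, for one of them contains tails without heads. That structure, however, is not a behaviour the program could generate. We discard such structures and study the cost of doing so.

**Related Work.** Fagin et al. [5] prove unique solvability for programs that *depend on the past*. This holds if the program *provides witnesses*, that is, if every failure of knowledge has a counterexample that is reachable no later. Synchronous programs are a special case. They also show that solvability is NP-complete for finite programs without temporal guards. De Haan et al. [8] give every program a meaning by iterating the non-monotone functional. Knapp et al. [11], following Berry's semantics of Esterel [1], obtain the monotone interpretation that we refine. They exhibit a program with witnesses that it leaves undecided, and they ask for criteria for decidedness beyond synchronicity.

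Evaluating a formula in all completions of a partial structure is van Fraassen's supervaluation [6], known in model checking as the thorough semantics [3]. Denecker et al. [4] use this idea to define the most precise approximation of an operator on intervals, and Vanbesien et al. [12] pass to approximation spaces finer than intervals. Huang and van der Meyden [9] evaluate knowledge conditions in approximations of a partially synthesised protocol and identify polynomial-time schemes. They aim at sufficient conditions for knowledge, whereas we bound the exact solutions. They also show that solvability is NP-hard for a fixed single-agent program. Our algorithm searches for a substructure satisfying a formula. For induced substructures and first-order sentences, Bodirsky and Guzmán-Pro [2] classify this problem by quantifier prefixes, and our Lemma 4 is a modal counterpart, with reachability constraints, of their tractable class $\forall^*\exists\forall^*$. Fröhlich and Meier [7] study the enumeration of modal submodels.

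**Contributions.** After fixing notation and two witness conditions (Sect. 2), we examine the limits of the constructive interpretation (Sect. 3). No monotone operator that is exact on all decided pairs decides the coin program. Moreover, the statement in [11] that all synchronous programs are decided needs a stronger hypothesis. We then interpret programs relative to a class of candidate structures (Sect. 4). This retains monotonicity, soundness, and uniqueness at decided fixed points (Theorem 1), and it decides every program that provides witnesses, on arbitrary state spaces (Theorem 2, Corollary 1). We also obtain a criterion beyond synchronicity for the original interpretation. Finally, for finite programs, we determine what is feasible in polynomial time (Sect. 5). Under the robust witness condition of Sect. 2.3, and if $\mathrm P\ne\mathrm{NP}$, the answer is a dichotomy in the nesting of modalities (Theorems 3 and 4, Corollary 2). Guards contain no temporal operators throughout. All proofs are in the appendices.

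## 2 Knowledge-based Programs and Epistemic Witnesses

We work in the state-based format of [11]. Fix propositions $P$, agents $A$, and a state basis $(S,E,L,S_0)$. It consists of states $S$, accessibility relations $E_a\subseteq S\times S$ for $a\in A$, a labelling $L\colon S\to\wp P$, and initial states $S_0\subseteq S$. Until Sect. 5, $S$ may be infinite.

### 2.1 Epistemic Logic

Formulæ are given by $\varphi::=p\mid\mathrm{false}\mid\neg\varphi\mid\varphi_1\land\varphi_2\mid\mathsf K_a\varphi$, with the usual abbreviations and $\mathsf M_a\varphi=\neg\mathsf K_a\neg\varphi$. For $s\in X\subseteq S$ we write $X,s\models\varphi$ for Kripke satisfaction with $X$ as the set of worlds. Thus $X,s\models\mathsf K_a\psi$ iff $X,t\models\psi$ for all $t\in X$ with $(s,t)\in E_a$.

Formulæ in *negation normal form* are built from $\mathrm{true}$, $\mathrm{false}$, $p$, and $\neg p$ by $\land$, $\lor$, $\mathsf K_a$, and $\mathsf M_a$. We denote the negation normal forms of $\varphi$ and $\neg\varphi$ by $\varphi^+$ and $\varphi^-$. In particular, $(\mathsf K_a\psi)^+=\mathsf K_a\psi^+$ and $(\mathsf K_a\psi)^-=\mathsf M_a\psi^-$.

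### 2.2 Epistemically Guarded Transition Systems

A *structure* is a transition relation $M\subseteq S\times S$, and $M(s)$ is the set of successors of $s$. Let $S_k(M)$ be the set of states reachable from $S_0$ in at most $k$ steps, with $S_{-1}(M)=\emptyset$ and $S_\omega(M)=\bigcup_kS_k(M)$. Let $T_k(M)$ be the set of transitions of $M$ that start in $S_{k-1}(M)$. We write $M,s\models\varphi$ for $S_\omega(M),s\models\varphi$.

An *epistemically guarded transition system*, or *system*, $\Gamma$ consists of the basis and a set of actions $\varphi\supset B$ with a *guard* $\varphi$ and $B\subseteq S\times S$. Its interpretation over $M$ is

$$\Gamma^M=\{(s,s')\mid s\in S_\omega(M)\text{ and, for some action }\varphi\supset B,\ (s,s')\in B\text{ and }M,s\models\varphi\}.$$

A *solution* is an $M$ with $\Gamma^M=M$. The *knowledge formulæ* of $\Gamma$ are the subformulæ $\mathsf K_a\psi$ of its guards, after expanding abbreviations.

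### 2.3 Epistemic Witnesses

A structure $M$ *provides witnesses* for $\Gamma$ if the following holds for all knowledge formulæ $\mathsf K_a\psi$, all $k$, and all $s\in S_k(M)$: if $M,s\not\models\mathsf K_a\psi$, then $M,t\not\models\psi$ for some $t\in S_k(M)$ with $(s,t)\in E_a$. It is *synchronous* if $s\in S_k(M)$, $t\in S_l(M)$, and $(s,t)\in E_a$ imply $s,t\in S_{\min\{k,l\}}(M)$. Synchronous structures provide witnesses.

The system $\Gamma$ *depends on the past* w.r.t. a class $\mathcal M$ of structures if any $M,N\in\mathcal M$ with $T_k(M)=T_k(N)$ agree on all guards at all states of $S_k(M)\cap S_k(N)$.

We use two classes of structures that a system can generate. The first is

$$\mathcal I=\{\Gamma^M\mid M\subseteq S\times S\}.$$

As in [11], $\Gamma$ *provides witnesses*, or is *synchronous*, if every member of $\mathcal I$ has this property.

The second class arises from answering the knowledge tests arbitrarily. For $\chi$ in negation normal form, let $\chi^\downarrow$ and $\chi^\uparrow$ be the propositional formulæ obtained by replacing every outermost modal subformula by $\mathrm{false}$ and by $\mathrm{true}$, respectively. Then $\chi^\downarrow$ implies $\chi$, and $\chi$ implies $\chi^\uparrow$. Let $T^\downarrow$ consist of the $(s,s')\in B$, for actions $\varphi\supset B$, such that $(\varphi^+)^\downarrow$ holds at $s$. Define $T^\uparrow$ likewise. A *resolution* is a structure $M$ whose transitions all start in $S_\omega(M)$ and which satisfies

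$$T^\downarrow(s)\subseteq M(s)\subseteq T^\uparrow(s)\quad\text{for all }s\in S_\omega(M).$$

Let $\mathcal R$ be the class of resolutions. We say that $\Gamma$ *robustly provides witnesses* if every resolution provides witnesses. Both $\mathcal I$ and $\mathcal R$ contain all solutions.

**Example 1.** (a) The coin program $\Gamma_{\mathit{coin}}$ has states $s_0,\dots,s_3$, of which $s_0$ is initial and all but $s_3$ satisfy heads. The classes of $E_a$ are $\{s_0\}$, $\{s_1\}$, and $\{s_2,s_3\}$, and $E_b$ is total. The actions are

$$\mathsf K_b\mathsf M_a\,\mathrm{heads}\supset\{(s_0,s_1)\},\qquad\mathrm{true}\supset\{(s_1,s_2),(s_1,s_3)\}.$$

In a member of $\mathcal I$ or $\mathcal R$, the states $s_2$ and $s_3$ are both unreachable or both at depth $2$. So $\mathsf K_a\neg\mathrm{heads}$ fails everywhere, with a witness of the same depth, and $\mathsf K_b\mathsf M_a\,\mathrm{heads}$ never fails. Both witness conditions hold.

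(b) The bit transmission system [11, Ex. 1(a)], which is not synchronous, robustly provides witnesses. In a resolution, the depth of a reachable state is the number of true propositions among snt and ack. Write $\rho$ for $\mathsf K_R\,\mathrm{sbit}\lor\mathsf K_R\neg\mathrm{sbit}$.

Where snt is false, the initial states refute all knowledge formulæ of the receiver $R$. Where snt is true, a disjunct of $\rho$ can fail only with the state itself as a counterexample. Thus $\rho$ holds exactly where snt does, and a counterexample to $\mathsf K_S\rho$ has snt false and the same value of ack. Finally, a state with snt true either has maximal depth or is its own counterexample to $\mathsf K_R\mathsf K_S\rho$. ∎

The next two facts go back to Fagin et al. [5]; see also [11, Sect. 3.4]. We prove them in the form needed here.

**Lemma 1.** *Let $M$ provide witnesses for $\Gamma$, let $\varphi$ be a subformula of a guard, and let $s\in S_k(M)$. Then $M,s\models\varphi$ iff $S_k(M),s\models\varphi$.*

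**Lemma 2.** *If $\Gamma$ provides witnesses, or robustly provides witnesses, then $\Gamma$ has a solution.*

## 3 Limits of the Constructive Interpretation

A *pair* $Y=(Y_\mu,Y_\nu)$ consists of two structures, a lower and an upper bound. It is *consistent* if $Y_\mu\subseteq Y_\nu$ and *decided* if $Y_\mu=Y_\nu$. Put $Y\sqsubseteq Y'$ if $Y_\mu\subseteq Y'_\mu$ and $Y_\nu\supseteq Y'_\nu$. The pairs form a complete lattice with least element $\bot=(\emptyset,S\times S)$.

*Constructive satisfaction* $Y,s\models\chi$, for $s\in S$ and $\chi$ in negation normal form, has the usual propositional clauses together with

$$
\begin{aligned}
Y,s\models\mathsf K_a\chi&\iff Y,t\models\chi\text{ for all }t\in S_\omega(Y_\nu)\text{ with }(s,t)\in E_a,\\
Y,s\models\mathsf M_a\chi&\iff Y,t\models\chi\text{ for some }t\in S_\omega(Y_\mu)\text{ with }(s,t)\in E_a.
\end{aligned}
$$

The *constructive interpretation* $\Gamma^Y$ is the pair

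$$
\begin{aligned}
(\Gamma^Y)_\mu&=\textstyle\bigcup_{\varphi\supset B}\{(s,s')\in B\mid s\in S_\omega(Y_\mu)\text{ and }Y,s\models\varphi^+\},\\
(\Gamma^Y)_\nu&=\textstyle\bigcup_{\varphi\supset B}\{(s,s')\in B\mid s\in S_\omega(Y_\nu)\text{ and }Y,s\not\models\varphi^-\}.
\end{aligned}\tag{1}
$$

It is monotone and preserves consistency [11, Sect. 4]. Its least fixed point $\mu\Gamma$ is the limit of the transfinite iteration from $\bot$, so admitting inconsistent pairs does not change $\mu\Gamma$.

The operator is *exact*: it maps $(M,M)$ to $(\Gamma^M,\Gamma^M)$ for every $M$. So is the ultimate approximation of [4]. Any refinement that covers epistemic witnesses has to give up this property.

**Proposition 1.** *For $\Gamma_{\mathit{coin}}$, every exact monotone operator on pairs, or on consistent pairs, has an undecided least fixed point.*

Lemma 5 of [11] states that every consistent constructive fixed point of a synchronous system is decided. With synchronicity defined through $\mathcal I$, as it is there, this does not hold.

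**Example 2.** Let $S=\{u_0,u_1\}$ and $S_0=\{u_0\}$, let $p$ hold only at $u_1$, and let $E_a$ be total. The only action is $\mathsf M_ap\land\mathsf K_a\neg p\supset\{(u_0,u_1)\}$. Every $\Gamma^M$ is empty, so $\Gamma$ is synchronous. Over both $\bot$ and $Y=(\emptyset,\{(u_0,u_1)\})$, neither $\mathsf M_ap$ nor $\mathsf K_a\neg p$ is constructively satisfied. Hence $\mu\Gamma=Y$, which is undecided. The proof in [11] uses the inclusion $S_\omega(Y_\nu)\subseteq S_\omega(\Gamma^{Y_\mu})$, which fails here. ∎

Removing contradictory guards does not repair the statement. By Theorem 4(a) below, no sound polynomial-time interpretation decides all synchronous systems unless P = NP. The least fixed point is decided if all *resolutions* are synchronous (Proposition 3), as happens when the states carry a clock that all agents observe.

## 4 Interpreting Programs Relative to Candidates

We keep the two bounds and their ordering, and add one clause to constructive satisfaction. We first show that the guarantees of the constructive interpretation survive, and then turn to decided fixed points.

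### 4.1 Relative Interpretation

A *scheme* $\sigma=(\mathcal M,\Psi)$ for $\Gamma$ consists of a class $\mathcal M$ of structures that contains all solutions, and a set $\Psi$ of formulæ in negation normal form. The *candidates* of a pair $Y$ are

$$C(Y)=\{M\in\mathcal M\mid Y_\mu\subseteq M\subseteq Y_\nu\}.$$

*Relative satisfaction* is defined by induction on $\chi$. We put $Y,s\models_\sigma\chi$ if at least one of the following holds:

- the *constructive clause* for $\chi$, with $\models_\sigma$ used for the immediate subformulæ;
- the *candidate clause*: $\chi\in\Psi$, and $M,s\models\chi$ for all $M\in C(Y)$ with $s\in S_\omega(M)$.

The *relative interpretation* $\Gamma^Y_\sigma$ is given by (1) with $\models_\sigma$ in place of $\models$. For $\Psi=\emptyset$ it is the constructive interpretation.

**Lemma 3.** *If $M\in C(Y)$, then $(\Gamma^Y_\sigma)_\mu\subseteq\Gamma^M\subseteq(\Gamma^Y_\sigma)_\nu$.*

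**Theorem 1.** *Let $\sigma$ be a scheme for $\Gamma$.*

*(a) The operator $Y\mapsto\Gamma_\sigma^Y$ is monotone and has a least fixed point $\mu_\sigma\Gamma$.*

*(b) $\mu\Gamma\sqsubseteq\mu_\sigma\Gamma$, and $\mu_\sigma\Gamma\sqsubseteq(M,M)$ for every solution $M$.*

*(c) If $\mu_\sigma\Gamma=(M,M)$, then $M$ is the unique solution of $\Gamma$.*

Unlike $\mu\Gamma$, the new fixed point need not be consistent. By (b), inconsistency proves that there is no solution.

### 4.2 Decided Fixed Points

Once the bounds agree up to some depth, all candidates share the same past. Witnesses then determine the guards at that depth.

**Theorem 2.** *Let $\Gamma$ have a solution $M^*$, and let $\sigma=(\mathcal M,\Psi)$ be a scheme satisfying one of the following:*

*(W) All members of $\mathcal M$ provide witnesses, and $\kappa^+\in\Psi$ for all knowledge formulæ $\kappa$.*

*(P) $\Gamma$ depends on the past w.r.t. $\mathcal M$, and $\varphi^+,\varphi^-\in\Psi$ for all guards $\varphi$.*

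*Then $\mu_\sigma\Gamma=(M^*,M^*)$. The iteration from $\bot$ reaches this pair within $\omega+1$ steps, and within $d+2$ steps if $S_d(M^*)=S_\omega(M^*)$.*

Let $\mu_{\mathcal I}\Gamma$ be the least fixed point for the scheme with $\mathcal M=\mathcal I$ and with all formulæ in $\Psi$. Lemma 2 and Theorem 2 give:

**Corollary 1.** *If $\Gamma$ provides witnesses, in particular if it is synchronous, then $\mu_{\mathcal I}\Gamma$ is decided.*

Thus $\mu_{\mathcal I}\Gamma$ decides everything that $\mu\Gamma$ decides, and also $\Gamma_{\mathit{coin}}$, Example 2, and the undecided system of [11, Ex. 8]. It does so without guessing a solution:

**Proposition 2.** *If $S$ is finite and $\mu_{\mathcal I}\Gamma$ is decided, then iterating $M\mapsto\Gamma^M$ leads from every structure to the solution.*

For instance, the iteration oscillates for the system of [11, Ex. 4(c)], whose unique solution is regarded there as non-constructive. That system remains undecided.

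The proof of Theorem 2 also shows when the candidate clause can be dispensed with.

**Proposition 3.** *The constructive fixed point $\mu\Gamma$ is decided in each of these cases:*

*(a) $\Gamma$ robustly provides witnesses, and $\kappa^+$ contains no $\mathsf M$ for any knowledge formula $\kappa$.*

*(b) All resolutions of $\Gamma$ are synchronous.*

Case (a) admits all Boolean combinations of nested knowledge $\mathsf K_{a_1}\cdots\mathsf K_{a_j}p$. By Example 1(b), it covers bit transmission.

## 5 Computing the Fixed Points

Systems are now finite and given explicitly, with $n$ states and total size $|\Gamma|$. If a system is promised to provide witnesses, the construction behind Lemma 2 finds its solution in polynomial time. An interpretation has a harder task: it must be sound on all systems, so that a decided result certifies uniqueness without any promise.

### 5.1 Tame Guards

Call a knowledge formula $\kappa$ *flat* if no $\mathsf M$ in $\kappa^+$ lies in the scope of another $\mathsf M$. Its *width* is the number of occurrences of $\mathsf M$ in $\kappa^+$.

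A guard $\varphi$ is *tame* if all its knowledge subformulæ are flat. Every modality of $\varphi^+$ is the root of some $\kappa^+$ or $\kappa^-$. Hence $\varphi$ is tame iff, along each branch of $\varphi^+$, the modalities contain neither $\mathsf{KMM}$ nor $\mathsf{MKK}$ as a scattered subword. Tame guards are closed under Boolean operations. They include all formulæ of modal depth at most two, and those of the form $\mathsf K_{a_1}\cdots\mathsf K_{a_j}\mathsf M_b\mathsf K_cp$.

A pair may have exponentially many candidates in $\mathcal R$. To refute a flat formula, however, it suffices to inspect a few maximal sets of states.

**Lemma 4.** *For $\mathcal M=\mathcal R$ and a flat knowledge formula $\kappa$ of width $r$, the candidate clause for $\kappa^+$ at a given pair and state can be decided in time $(n+1)^r\,|\Gamma|^{O(1)}$.*

Let $\mu_{\mathcal R}\Gamma$ be the least fixed point for the scheme with $\mathcal M=\mathcal R$ and $\Psi=\{\kappa^+\mid\kappa\text{ a flat knowledge formula of }\Gamma\}$. It is defined for all guards and has the properties of Theorem 1.

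**Theorem 3.** *Let $\Gamma$ be finite, and let its flat knowledge formulæ have width at most $r$.*

*(a) $\mu_{\mathcal I}\Gamma$ is computable in polynomial time with an NP oracle.*

*(b) $\mu_{\mathcal R}\Gamma$ is computable in time $(n+1)^r\,|\Gamma|^{O(1)}$, with an absolute constant in the second exponent.*

*(c) If $\Gamma$ has tame guards and robustly provides witnesses, then $\mu_{\mathcal R}\Gamma$ is decided.*

In particular, $\mu_{\mathcal R}$ decides the coin program, which by Proposition 1 no exact operator does.

### 5.2 Lower Bounds

A *sound interpretation* is any map that assigns to a system a pair $Y$ with $Y_\mu\subseteq M\subseteq Y_\nu$ for all its solutions $M$. No monotonicity is assumed. It *decides* a system if this pair is decided. In the next theorem all accessibility relations are equivalences, and the interpretation need only be defined on systems with the stated guards.

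**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time interpretation decides all systems of any one of these classes:*

*(a) synchronous systems with three agents and a certain fixed guard;*

*(b) systems that provide witnesses, with one agent and the guards $\mathrm{true}$, $\mathsf M_aq$, and $\neg\mathsf M_aq$;*

*(c) systems that robustly provide witnesses, with two agents and the guards $\mathrm{true}$, $\eta$, and $\neg\eta$, where $\eta=\mathsf M_a(q\land\mathsf K_b(\neg p\lor\mathsf K_a\neg p'))$.*

*Under the strong exponential time hypothesis [10], moreover:*

*(d) For each $r\ge3$ there are three fixed tame guards, with knowledge formulæ of width at most $r$, such that for no $\varepsilon>0$ does a sound interpretation running in time $O(n^{r-\varepsilon})$ decide all systems with these guards that robustly provide witnesses.*

Part (b) shows that the robust witness condition in Theorem 3(c) cannot be replaced by the ordinary one, and part (c) that tameness cannot be dropped. To make the latter precise, let $\Pi$ be a set of words over $\{\mathsf K,\mathsf M\}$ that is closed under scattered subwords and under exchanging the two letters. A guard $\varphi$ has *type* $\Pi$ if the modalities along every branch of $\varphi^+$ form a word of $\Pi$.

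**Corollary 2.** *(a) Some sound polynomial-time interpretation decides all finite systems that provide witnesses if, and only if, $\mathrm P=\mathrm{NP}$.*

*(b) Assume $\mathrm P\ne\mathrm{NP}$. Then $\mathsf{KMM}\notin\Pi$ if, and only if, for every finite set of guards of type $\Pi$ some sound polynomial-time interpretation decides all finite systems with these guards that robustly provide witnesses.*

## 6 Conclusions and Future Work

We have refined the must/can interpretation of knowledge-based programs by consulting the behaviours that a program can generate. The refinement is monotone and sound, and it decides both the constructively decided programs and those that provide epistemic witnesses. For fixed tame guards and robust witnesses, a polynomial-time variant suffices, and the lower bounds account for each of its restrictions.

We have not implemented either operator. The algorithm of Lemma 4 consists of reachability and greatest fixed-point computations, which suggests a symbolic implementation. Witness conditions for temporal guards and for common knowledge remain to be studied. Finally, Corollary 2 classifies guards by their nesting of modalities; a classification of individual sets of guards would be finer.

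## A Epistemic Witnesses and Exact Operators

**Proof of Lemma 1.** We use induction on $\varphi$; only $\varphi=\mathsf K_a\psi$ needs an argument. Since $M$ provides witnesses, $M,s\not\models\mathsf K_a\psi$ iff $M,t\not\models\psi$ for some $t\in S_k(M)$ with $(s,t)\in E_a$. By the induction hypothesis, this is equivalent to $S_k(M),s\not\models\mathsf K_a\psi$. ∎

**Proof of Lemma 2.** We execute $\Gamma$ step by step. Let $X_{-1}=\emptyset$ and $X_0=S_0$. For $s\in X_k\setminus X_{k-1}$ put

$$M^*(s)=\{s'\mid(s,s')\in B\text{ and }X_k,s\models\varphi\text{ for some action }\varphi\supset B\},$$

and let $X_{k+1}$ be $X_k$ together with these successors. States outside $X_\omega=\bigcup_kX_k$ have no successors. Then $S_k(M^*)=X_k$, and $M^*$ is a resolution. It is a solution provided that

$$X_k,s\models\varphi\iff X_\omega,s\models\varphi\tag{2}$$

for all $k$, all $s\in X_k$, and all subformulæ $\varphi$ of guards. If $\Gamma$ robustly provides witnesses, (2) is Lemma 1 for $M^*$.

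Now let $\Gamma$ provide witnesses. Choose $N_0\in\mathcal I$ and put $N_{l+1}=\Gamma^{N_l}$. We claim that $S_k(N_l)=X_k$ for all $k\le l$. This is clear for $l=0$. If it holds for $l$, then Lemma 1 for $N_l$ gives $N_{l+1}(s)=M^*(s)$ for all $s\in X_l$, and the claim follows for $l+1$. Two applications of Lemma 1 now yield

$$X_k,s\models\varphi\iff N_l,s\models\varphi\iff X_l,s\models\varphi\qquad(k\le l,\ s\in X_k).\tag{3}$$

We prove (2) by induction on $\varphi$, the only non-trivial case being $\mathsf K_a\psi$. By the induction hypothesis, a counterexample in $X_k$ remains one in $X_\omega$. Conversely, a counterexample in $X_\omega$ lies in some $X_l$ with $l\ge k$, and is a counterexample there by the induction hypothesis. So $X_l,s\not\models\mathsf K_a\psi$, and (3) gives $X_k,s\not\models\mathsf K_a\psi$. ∎

**Proof of Proposition 1.** Let $\Theta$ be exact and monotone. Let $M^*$ consist of all three transitions of $\Gamma=\Gamma_{\mathit{coin}}$, and let $M'=\{(s_0,s_1),(s_1,s_3)\}$. Then

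$$\Gamma^\emptyset=\{(s_0,s_1)\},\qquad\Gamma^{M'}=\{(s_1,s_2),(s_1,s_3)\},\qquad\Gamma^{M^*}=M^*.$$

The pair $Y=(\emptyset,M^*)$ lies below $(\emptyset,\emptyset)$, $(M',M')$, and $(M^*,M^*)$. Hence $\Theta(Y)_\mu\subseteq\Gamma^\emptyset\cap\Gamma^{M'}=\emptyset$ and $\Theta(Y)_\nu\supseteq M^*$, that is, $\Theta(Y)\sqsubseteq Y$. All iterates from $\bot$ therefore stay below $Y$, and no pair below $Y$ is decided. ∎

## B Relative Interpretation

**Proof of Lemma 3.** We first show that $Y,s\models_\sigma\chi$ implies $M,s\models\chi$ for $s\in S_\omega(M)$, by induction on $\chi$. If the candidate clause applies, this holds because $M\in C(Y)$. The propositional clauses are immediate. The clause for $\mathsf K_a$ follows from the induction hypothesis and $S_\omega(M)\subseteq S_\omega(Y_\nu)$. The clause for $\mathsf M_a$ follows from the induction hypothesis and $S_\omega(Y_\mu)\subseteq S_\omega(M)$.

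If $\varphi\supset B$ contributes $(s,s')$ to $(\Gamma^Y_\sigma)_\mu$, then $s\in S_\omega(M)$ and $M,s\models\varphi$, so $(s,s')\in\Gamma^M$. If it contributes $(s,s')$ to $\Gamma^M$, then $s\in S_\omega(M)\subseteq S_\omega(Y_\nu)$ and $M,s\not\models\varphi^-$. Hence $Y,s\not\models_\sigma\varphi^-$, and $(s,s')\in(\Gamma^Y_\sigma)_\nu$. ∎

**Proof of Theorem 1.** (a) Let $Y\sqsubseteq Y'$. Then

$$S_\omega(Y_\mu)\subseteq S_\omega(Y'_\mu),\qquad S_\omega(Y'_\nu)\subseteq S_\omega(Y_\nu),\qquad C(Y')\subseteq C(Y).$$

By induction on $\chi$, $Y,s\models_\sigma\chi$ implies $Y',s\models_\sigma\chi$ for all $s\in S$. The three inclusions handle the clause for $\mathsf M_a$, the clause for $\mathsf K_a$, and the candidate clause, respectively. By (1), the lower bound of the result grows and its upper bound shrinks. The Knaster–Tarski theorem gives a least fixed point, which lies below every $Y$ with $\Gamma^Y_\sigma\sqsubseteq Y$.

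(b) By induction on $\chi$, $Y,s\models\chi$ implies $Y,s\models_\sigma\chi$. Thus $\Gamma^Y\sqsubseteq\Gamma^Y_\sigma$ for all $Y$, and $\mu\Gamma\sqsubseteq\mu_\sigma\Gamma$. A solution $M$ is a candidate of $Y=(M,M)$. Lemma 3 gives $\Gamma^Y_\sigma\sqsubseteq Y$, and so $\mu_\sigma\Gamma\sqsubseteq Y$.

(c) For the fixed point $Y=(M,M)$ we have $(\Gamma^M,\Gamma^M)=\Gamma^Y\sqsubseteq\Gamma^Y_\sigma=(M,M)$. This means $\Gamma^M\subseteq M$ and $\Gamma^M\supseteq M$. Uniqueness follows from (b). ∎

**Proof of Theorem 2.** Write $X_k=S_k(M^*)$, and let $(Y_\alpha)$ be the ascending sequence of iterates from $\bot$. By Theorem 1, they all lie below $(M^*,M^*)$. Say that $Y$ *settles* $X\subseteq S$ if $Y_\mu(s)=M^*(s)=Y_\nu(s)$ for all $s\in X$.

We show by induction on $k$ that $Y_k$ settles $X_{k-1}$. This is vacuous for $k=0$. Let $Y=Y_k$ settle $X_{k-1}$. Every structure $N$ between $Y_\mu$ and $Y_\nu$ then agrees with $M^*$ on $X_{k-1}$, so

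$$S_k(N)=X_k\quad\text{and}\quad T_k(N)=T_k(M^*).\tag{4}$$

In particular, $X_k\subseteq S_\omega(Y_\mu)$. We claim that for all $s\in X_k$ and all guards $\varphi$,

$$M^*,s\models\varphi\ \Longrightarrow\ Y,s\models_\sigma\varphi^+,\qquad M^*,s\not\models\varphi\ \Longrightarrow\ Y,s\models_\sigma\varphi^-.\tag{5}$$

Under (P), by (4), every candidate agrees with $M^*\in\mathcal M$ on $\varphi$ at $s$. The candidate clause gives (5).

Under (W), we prove (5) for all subformulæ of guards by induction. The propositional cases follow from the constructive clauses. Let $\varphi=\mathsf K_a\psi$.

*Case $M^*,s\not\models\varphi$.* Since $M^*$ provides witnesses, there is a $t\in X_k$ with $(s,t)\in E_a$ and $M^*,t\not\models\psi$. By the induction hypothesis, $Y,t\models_\sigma\psi^-$. As $t\in S_\omega(Y_\mu)$, we get $Y,s\models_\sigma\mathsf M_a\psi^-$.

*Case $M^*,s\models\varphi$.* Lemma 1 gives $X_k,s\models\varphi$. By (4) and Lemma 1 again, $N,s\models\varphi$ for every $N\in C(Y)$. The candidate clause gives $Y,s\models_\sigma\varphi^+$.

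Now let $s\in X_k$. If $(s,s')\in M^*=\Gamma^{M^*}$, some action containing this transition has a guard true at $s$ in $M^*$. By (5), the transition is in the lower bound of $Y_{k+1}$. If $(s,s')\notin M^*$, all actions containing it have guards false at $s$. By (5), it is not in the upper bound of $Y_{k+1}$. Since $Y_{k+1}\sqsubseteq(M^*,M^*)$, it follows that $Y_{k+1}$ settles $X_k$.

Consequently $Y_\omega$ settles $X_\omega$, and so does $Y_{d+1}$ if $X_d=X_\omega$. If an iterate settles $X_\omega$, then $X_\omega$ is the set of reachable states of both its bounds. The next iterate still settles $X_\omega$ and, by (1), has no transition starting elsewhere. It therefore equals $(M^*,M^*)$. This pair lies both below and above $\mu_\sigma\Gamma$. ∎

**Proof of Proposition 2.** For any $M$, let $N_0=\Gamma^M$ and $N_{k+1}=\Gamma^{N_k}$. All these structures are in $\mathcal I$, and $N_0\in C(\bot)$. By Lemma 3, $N_k$ is a candidate of the $k$-th iterate from $\bot$. For large $k$ this iterate is $(M^*,M^*)$, with $M^*$ the solution, so $N_k=M^*$. ∎

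**Proof of Proposition 3.** In both cases $\Gamma$ robustly provides witnesses. By Lemma 2 it has a solution $M^*$, and $M^*$ provides witnesses. Let $Y=\mu\Gamma\sqsubseteq(M^*,M^*)$.

We first check that $Y_\nu$ is a resolution. As $Y$ is a fixed point, all transitions of $Y_\nu$ start in $S_\omega(Y_\nu)$. If $\chi^\downarrow$ holds at $s$, then $Y,s\models\chi$; and if $Y,s\models\chi$, then $\chi^\uparrow$ holds at $s$. Moreover, $(\varphi^-)^\uparrow$ is equivalent to $\neg(\varphi^+)^\downarrow$, and $(\varphi^-)^\downarrow$ to $\neg(\varphi^+)^\uparrow$. So (1) gives $T^\downarrow(s)\subseteq Y_\nu(s)\subseteq T^\uparrow(s)$ for $s\in S_\omega(Y_\nu)$.

Now repeat the induction of Theorem 2 with $\Psi=\emptyset$ and with $Y$ in place of every iterate. The candidate clause was used only for $s\in X_k$ with $M^*,s\models\mathsf K_a\psi$. We treat that case as follows.

(a) By (4) and Lemma 1, applied to $M^*$ and to $Y_\nu$, we have $Y_\nu,s\models\mathsf K_a\psi$. For normal forms without $\mathsf M$, satisfaction in $Y_\nu$ coincides with constructive satisfaction over $Y$ on $S_\omega(Y_\nu)$. Hence $Y,s\models\mathsf K_a\psi^+$.

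(b) Since $Y_\nu$ is synchronous, every $t\in S_\omega(Y_\nu)$ with $(s,t)\in E_a$ lies in $S_k(Y_\nu)=X_k$. So $M^*,t\models\psi$, and $Y,t\models\psi^+$ by the induction hypothesis. Again $Y,s\models\mathsf K_a\psi^+$.

Thus $Y$ settles $X_\omega$, and $Y=\Gamma^Y=(M^*,M^*)$. ∎

## C Computing the Fixed Points

**Proof of Lemma 4.** Let $Y$ and $s$ be given, and put $\chi=\kappa^-$. This formula has $r$ occurrences of $\mathsf K$, none in the scope of another. We have to decide whether some $M\in C(Y)$ has $s\in S_\omega(M)$ and $M,s\models\chi$.

*Reachable sets of candidates.* Let $F=T^\downarrow\cup Y_\mu$ be the forced transitions and $G=T^\uparrow\cap Y_\nu$ the permitted ones. Let $Z$ consist of $S_0$ and all states at which a transition of $Y_\mu$ starts. Call $X\subseteq S$ *closed* if every $u\in X$ satisfies:

1. $F(u)\subseteq G(u)\cap X$;
2. some $G$-path inside $X$, possibly of length $0$, leads from $S_0\cap X$ to $u$.

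The sets $S_\omega(M)$ with $M\in C(Y)$ are exactly the closed sets containing $Z$. Indeed, a candidate $M$ is contained in $G$, contains all $F$-transitions from its reachable states, and has no transitions from other states. Since also $Y_\mu\subseteq M$, the set $S_\omega(M)$ is closed and contains $Z$. Conversely, let $X\supseteq Z$ be closed and put $M=G\cap(X\times X)$. By condition 2, $S_\omega(M)=X$. By condition 1, $M$ is a resolution and, as $Z\subseteq X$, contains $Y_\mu$.

It remains to decide whether $X,s\models\chi$ for some closed $X\supseteq Z\cup\{s\}$.

*Obligations.* An *obligation* is a pair $(t,\mathsf K_b\theta)$ of a state and a subformula of $\chi$. A set $X$ *meets* a set $O$ of obligations if every $u\in X$ satisfies:

3. $X,u\models\theta$ for all $(t,\mathsf K_b\theta)\in O$ with $(t,u)\in E_b$.

Let $D_O(X)$ be the set of $u\in X$ that satisfy conditions 1–3. Each $\theta$ is a normal form without $\mathsf K$, so its truth is preserved when $X$ grows. Conditions 1 and 2 are preserved as well. Hence $D_O$ is monotone, and $D_O(X)\subseteq X$. Iterating it at most $n$ times from $S$ yields its greatest fixed point $X_O$. This is the greatest closed set that meets $O$.

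*Claim.* Let $\chi'$ be a subformula of $\chi$ that is not in the scope of a $\mathsf K$, and let $X,t\models\chi'$. Then there is a set $O$, with at most one obligation for each occurrence of $\mathsf K$ in $\chi'$, such that $X$ meets $O$ and $X',t\models\chi'$ for every $X'\supseteq X$ that meets $O$.

We use induction on $\chi'$. For constants and literals, take $O=\emptyset$. For a conjunction, take the union of the two sets. For a disjunction, take the set of a true disjunct. For $\mathsf M_b\chi''$, choose $u\in X$ with $(t,u)\in E_b$ and $X,u\models\chi''$, and take the set for $\chi''$ at $u$; the state $u$ belongs to every $X'\supseteq X$. For $\mathsf K_b\theta$, take $\{(t,\mathsf K_b\theta)\}$. This proves the claim.

*The algorithm.* Enumerate the at most $(n+1)^r$ sets $O$ with at most one obligation per occurrence of $\mathsf K$ in $\chi$. For each, test whether $Z\cup\{s\}\subseteq X_O$ and $X_O,s\models\chi$. A successful $X_O$ is a closed set as required. Conversely, if $X$ is such a set, the claim supplies an $O$ that $X$ meets. Then $X\subseteq X_O$, and so $X_O,s\models\chi$. Each test takes time $|\Gamma|^{O(1)}$. ∎

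**Proof of Theorem 3.** The lattice of pairs has height $2n^2$, so at most $2n^2+1$ iterations are needed. Each evaluates the subformulæ of all $\varphi^+$ and $\varphi^-$ at all states, bottom-up. Apart from the candidate clauses, this takes polynomial time.

(a) The candidate clause for $\chi$ at $s$ fails iff there is an $N\subseteq S\times S$ with $Y_\mu\subseteq\Gamma^N\subseteq Y_\nu$, $s\in S_\omega(\Gamma^N)$, and $\Gamma^N,s\not\models\chi$. This is an NP query.

(b) Apply Lemma 4.

(c) All knowledge formulæ are flat, so the scheme satisfies (W). Apply Lemma 2 and Theorem 2. ∎

## D Lower Bounds

**Proof of Theorem 4.** Let $\Phi=C_1\land\dots\land C_m$ be a conjunction of non-empty clauses over $x_1,\dots,x_N$. After adding a positive unit clause with a fresh variable, we may assume that the all-false assignment $\mathbf 0$ does not satisfy $\Phi$.

For each part we construct a system that belongs to the stated class if $\Phi$ is unsatisfiable, and has at least two solutions otherwise. A sound interpretation that decides the class then decides this system exactly if $\Phi$ is unsatisfiable. For (a)–(c), the construction takes polynomial time.

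All systems have states $t_{j,\ell}$ for the literals $\ell\in C_j$, and states $e_i$ and $w_i$ for $1\le i\le N$. The proposition $q$ holds exactly at the $w_i$. Each set

$$V_i=\{e_i,w_i\}\cup\{t_{j,\ell}\mid\ell\in\{x_i,\neg x_i\}\}$$

is a class of $E_a$. Unspecified equivalence classes are singletons, and propositions hold only where stated.

**Part (a).** There are no further states, and all states except the $w_i$ are initial. Label $t_{j,\ell}$ with $p$ if $\ell$ is positive and with $p'$ otherwise. For each $j$, the states $t_{j,\ell}$ form a class of $E_b$. The relation $E_c$ is total. The only action has the transitions $(e_i,w_i)$ and the guard

$$\mathsf M_aq\land\mathsf K_c\Big((p\lor p')\to\mathsf M_b\big((p\land\mathsf M_aq)\lor(p'\land\neg\mathsf M_aq)\big)\Big).$$

A structure $M$ determines the assignment $\alpha$ that makes $x_i$ true iff $w_i\in S_\omega(M)$. The guard holds at $e_i$ iff $\alpha$ satisfies both $x_i$ and $\Phi$.

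If $\Phi$ is unsatisfiable, every $\Gamma^M$ is empty, and hence synchronous. If $\alpha$ satisfies $\Phi$, then $\emptyset$ and $\{(e_i,w_i)\mid\alpha\text{ satisfies }x_i\}$ are distinct solutions.

**The systems for (b)–(d).** Put $h=3m+2$. Add states $c_0,\dots,c_m$, and states $z_{\ell,k}$ for all literals $\ell$ and $3\le k<h$. Only $c_0$ is initial. The states have the following *levels*:

| state | $c_j$ | $t_{j,\ell}$ | $u_{j,\ell}$ | $z_{\ell,k}$ | $e_i$ | $w_i$ |
|---|---|---|---|---|---|---|
| level | $3j$ | $3j-2$ | $3j-1$ | $k$ | $h-1$ | $h$ |

Here $u_{j,\ell}$ is a further state for each $\ell\in C_j$. For a formula $\eta$ specified below, the transitions are:

- with guard $\mathrm{true}$: $c_{j-1}\to t_{j,\ell}$, $\ u_{j,\ell}\to c_j$, $\ u_{j,\ell}\to z_{\ell,3j}$, $\ z_{\ell,k}\to z_{\ell,k+1}$ for $k<h-1$, and $c_m\to e_i$;
- with guard $\eta$: $t_{j,x_i}\to u_{j,x_i}$ and $e_i\to w_i$;
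- with guard $\neg\eta$: $t_{j,\neg x_i}\to u_{j,\neg x_i}$.

The three parts differ as follows. All additional states have level $h$, and all additional transitions have guard $\mathrm{true}$. In (c) and (d), the classes of $E_b$ are the levels, and $\eta=\mathsf M_a(q\land\gamma)$.

*For (b)*, nothing is added, and $\eta=\mathsf M_aq$.

*For (c)*, add a state $o_\ell$ and a transition $z_{\ell,h-1}\to o_\ell$ for each literal $\ell$. Label $o_{x_i}$ with $p$ and $o_{\neg x_i}$ with $p'$, and let these two states form a class of $E_a$. Put $\gamma=\mathsf K_b(\neg p\lor\mathsf K_a\neg p')$.

*For (d)*, split the variables into $r$ groups of size at most $\lceil N/r\rceil$. For each group $g$ and each assignment $\beta$ to its variables, add a state $y_{g,\beta}$ labelled $p_g$ and a state $o_{g,\beta}$ labelled $p'$. These two states form a class of $E_a$. Add the transition $e_1\to y_{g,\beta}$, and add $z_{\ell,h-1}\to o_{g,\beta}$ for each literal $\ell$ of the group that $\beta$ falsifies. Put

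$$\gamma=\textstyle\bigwedge_{g=1}^r\mathsf M_b(p_g\land\mathsf K_a\neg p').$$

The outer knowledge formula of $\eta$ has the normal form $\mathsf K_a(\neg q\lor\bigvee_g\mathsf K_b(\neg p_g\lor\mathsf M_ap'))$. So the guards in (d) are tame, and all widths are at most $r$.

Say that a resolution *records* $\ell$ if $z_{\ell,h-1}$ is reachable in it. Resolutions keep all transitions with guard $\mathrm{true}$ from reachable states. Hence $\ell$ is recorded iff some $u_{j,\ell}$ is reachable. In (c) and (d) we have:

> (∗) If $w_i$ is reachable in a resolution, then $\gamma$ holds at $w_i$ iff no two recorded literals are complementary.

In (c), this holds because $o_\ell$ is reachable iff $\ell$ is recorded. In (d), reaching $w_i$ requires reaching $c_m$, so $e_1$ and all $y_{g,\beta}$ are reachable. The $g$-th conjunct of $\gamma$ therefore says that some assignment to group $g$ falsifies no recorded literal, which gives (∗).

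**Satisfiable $\Phi$.** For an assignment $\alpha$, keep all transitions with guard $\mathrm{true}$. From the states of $V_i$, keep also those with guard $\eta$ if $\alpha$ satisfies $x_i$, and those with guard $\neg\eta$ otherwise. Let $M_\alpha$ be the reachable part of this structure.

Then $M_\alpha$ is a resolution that records only literals true under $\alpha$. By (∗), or directly in (b), $\eta$ holds at a reachable state of $V_i$ iff $w_i$ is reachable. All transitions with a knowledge guard start in some $V_i$. Thus $M_\alpha$ is a solution provided that, for all $i$, the state $w_i$ is reachable iff $\alpha$ satisfies $x_i$.

This condition holds for $\alpha=\mathbf 0$. It also holds if $\alpha$ satisfies $\Phi$, since then $c_m$ is reachable. In the second case $\alpha\ne\mathbf 0$, so some $w_i$ is reachable and the two solutions differ.

**Unsatisfiable $\Phi$.** A path from $c_0$ to some $w_i$ visits a state $u_{j,\ell_j}$ for every clause $C_j$. Since $\Phi$ is unsatisfiable, two of the literals $\ell_j$ are complementary.

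In (b), the formula $\eta$ has the same value at all states of $V_i\cap S_\omega(M)$, for every structure $M$. So no $\Gamma^M$ contains transitions into both some $u_{j,x_i}$ and some $u_{j',\neg x_i}$. Hence no $w_i$ is reachable in $\Gamma^M$. The only knowledge formula, $\mathsf K_a\neg q$, never fails there, and $\Gamma$ provides witnesses.

In (c) and (d), let $M$ be a resolution. Every transition raises the level by one, so a reachable state lies in $S_k(M)$ iff its level is at most $k$. We check the three kinds of knowledge formulæ.

- A formula of agent $b$ has all its counterexamples on the level of the current state.
- The formula $\mathsf K_a\neg p'$ fails only in the two-element classes on level $h$.
- If some $w_i$ is reachable, then two complementary literals are recorded, and $\gamma$ is false at $w_i$ by (∗). So $\mathsf K_a\neg(q\land\gamma)$ never fails.

Thus $\Gamma$ robustly provides witnesses. This completes (b) and (c).

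**Running time in (d).** For fixed $r$, the system has $n\le2^{N/r}|\Phi|^{O(1)}$ states and can be written down in time $n^2|\Phi|^{O(1)}$. We may assume $\varepsilon\le1$, so that $r-\varepsilon\ge2$. An interpretation as in (d) would then decide the satisfiability of $\Phi$ in time $2^{(1-\varepsilon/r)N}|\Phi|^{O(1)}$, whatever the length of the clauses. This contradicts the strong exponential time hypothesis. ∎

**Proof of Corollary 2.** (a) If $\mathrm P=\mathrm{NP}$, then $\mu_{\mathcal I}$ is such an interpretation by Theorem 1, Corollary 1, and Theorem 3(a). The converse is Theorem 4(b).

(b) If $\mathsf{KMM}\notin\Pi$, all guards of type $\Pi$ are tame. A finite set of guards has bounded width, so $\mu_{\mathcal R}$ is as required by Theorems 1 and 3. If $\mathsf{KMM}\in\Pi$, the three guards of Theorem 4(c) have type $\Pi$, and no such interpretation exists for them. ∎
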